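# When Do Optimal Prices Cycle? Dynamic Pricing with Moderately Gain-Seeking Consumers

Claude

*Autonomous unpublished manuscript*

We characterize optimal prices for a firm that faces stationary piecewise linear demand, an exponentially smoothed reference price, and consumers who react more to gains than to losses. We assume that the asymmetry is moderate: $(2-\alpha)(\eta^+-\eta^-)\le 2a$, where $\alpha\in(0,1)$ is the memory factor, $\eta^+$ and $\eta^-$ are the gain and loss coefficients, and $a$ is the price sensitivity. Outside two explicit regimes in which prices settle at a bound, the firm promotes according to a threshold on the reference price, and it spaces its promotions as evenly as possible at a single frequency. Prices converge to a cycle if and only if this frequency is rational. Every frequency between zero and one occurs as the market size varies, so optimal prices need not cycle. In the discounted model, however, they converge to a cycle for almost all parameter vectors satisfying our assumption. The same structure gives an algorithm for the discounted problem whose running time is polynomial in the effective horizon and in the logarithm of the inverse accuracy.

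*Key words:* dynamic pricing, reference price effects, gain-seeking, price cycles, balanced sequences

## 1. Introduction

Consumers judge a price against a reference formed from earlier prices, so a promotion raises demand today and lowers it later. For loss-averse consumers the long-run consequence is well understood: the optimal price converges to a constant (Fibich et al. 2003, Popescu and Wu 2007). For gain-seeking consumers, recurring promotions are profitable (Greenleaf 1995), and Kopalle et al. (1996) observed numerically that optimal prices tend to cycle. Whether they actually converge to a cycle, and what that cycle looks like, has been answered only in special cases.

Two papers come closest to ours. Hu et al. (2016) show that even myopic pricing generates a discontinuous map with complicated dynamics, and their numerical examples suggest that the optimal policy may have no simple description. They prove that cyclic skimming is optimal when consumers remember only the last price and ignore losses. Chen et al. (2017) give an exact finite horizon algorithm for that same special case, and use a grid of reference prices for all other gain-seeking instances. In the special case a price increase erases the past and splits the horizon into independent pieces. Any positive memory factor destroys this decomposition.

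In this paper we treat positive memory, with or without discounting, and with arbitrary price bounds. We require stationary demand and a moderate asymmetry between gains and losses (Assumption 1). Under these conditions we obtain the following results.

- **Structure (Theorem 1).** Unless prices settle at a bound, the optimal policy has a threshold form. After a transient, the promotion dates are those of a rotation of the circle, with a frequency $\omega$ that does not depend on the initial state. Prices converge to a cycle exactly when $\omega$ is rational.
- **Cycling can fail (Theorem 2).** Every $\omega\in(0,1)$ occurs for some market size. Irrational frequencies also occur when no price bound binds.
- **Cycling is typical (Theorem 3).** In the discounted model, $\omega$ is rational for Lebesgue-almost every admissible parameter vector.

We also show that optimal finite horizon solutions keep this spacing outside a bounded number of periods, and we derive algorithms that need no grid.

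The main obstacle is that the gain-seeking kink destroys both concavity and supermodularity. We find a substitute in a two-period problem: a promotion followed by a regular price can be compared with the reverse order, uniformly over all convex continuation values. This one comparison determines the whole promotion calendar.

Evenly spaced, or balanced, sequences are known to be optimal in other settings. These include admission control (Hajek 1985, Altman et al. 2000), ground states of chains (Hubbard 1978, Aubry and Le Daeron 1983), and the observation of time series (Dance and Silander 2019). We borrow the idea of comparing two paths by an exchange. Their convexity or twist hypotheses are not available here, because the size of each price move is itself optimized. Rotation numbers of a given discontinuous map go back to Keener (1980), and the prevalence of periodic optimizers is a theme of ergodic optimization (Hunt and Ott 1996, Bousch 2000). In pricing, Lu et al. (2019) report period-adding bifurcations. Cohen-Hillel et al. (2023) and Baek et al. (2025) characterize optimal promotions under bounded-memory models that differ from exponential smoothing.

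Section 2 presents the model. Section 3 describes the optimal policy, and Section 4 determines when it cycles. Section 5 treats finite horizons and computation, and Section 6 concludes. All proofs are in the appendix.

## 2. Model

In each period the firm chooses a price $p_t\in[L,U]$, where $0<L<U$. Starting from $r_1\in[L,U]$, the reference price evolves as

$$r_{t+1}=\alpha r_t+\beta p_t,\qquad \alpha\in(0,1),\quad \beta=1-\alpha. \tag{1}$$

Demand is $b-ap+\eta^+\max\{r-p,0\}+\eta^-\min\{r-p,0\}$, with $a,b>0$ and $0\le\eta^-<\eta^+$. The marginal cost is zero. We write

$$\eta_0=\eta^-,\qquad \eta_1=\eta^+,\qquad d=\eta_1-\eta_0,\qquad A_i=a+\eta_i .$$

The profit in a period is then $\pi=\max\{\pi_0,\pi_1\}$, where

$$\pi_i(r,p)=p(b-ap)+\eta_i\,p(r-p).$$

We impose the following assumption throughout.

**Assumption 1.** $(2-\alpha)(\eta^+-\eta^-)\le 2a$.

The assumption holds for every $\alpha$ when the direct price effect dominates the asymmetry, that is, when $\eta^+-\eta^-\le a$. It resembles the condition $\eta^--\eta^+\le2(1-\alpha)a$ that Chen et al. (2017) need for stationary loss-averse demand. We often use its consequence $\eta_1<2a+\eta_0$.

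The working-paper version of Chen et al. (2017) estimates two gain-seeking stores with positive memory. The Jacksonville store ($\alpha=0.66$) satisfies Assumption 1. The Baltimore/Washington store does not.

Let $\gamma\in(0,1]$ be the discount factor, and consider the Bellman equation

$$V(r)+g=\max_{p\in[L,U]}\{\pi(r,p)+\gamma V(\alpha r+\beta p)\}. \tag{2}$$

For $\gamma<1$ we take $g=0$, and $V$ is the optimal discounted profit. For fixed prices, profit is convex in $r_1$ with slope between $0$ and $\eta_1U/\beta$. Hence $V$ is convex and Lipschitz, uniformly in $\gamma$. Letting $\gamma\uparrow1$ in $V-V(L)$ along a subsequence gives a convex Lipschitz solution of (2) for $\gamma=1$, where $g$ is the optimal average profit. We fix one such solution.

A path is *optimal* if each of its prices attains the maximum in (2). Period $t$ is a *promotion* ($\sigma_t=1$) if $p_t<r_t$, and it is *regular* ($\sigma_t=0$) if $p_t>r_t$. Either label may be used if $p_t=r_t$. We call $\sigma$ the *calendar*, and a maximal block of equal labels a *run*. Define

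$$\lambda_t=\sum_{k\ge0}(\gamma\alpha)^k\eta_{\sigma_{t+k}}p_{t+k},\qquad y_t=\gamma\beta\lambda_{t+1}, \tag{3}$$

and let $\operatorname{clip}$ denote projection onto $[L,U]$.

**Lemma 1.** *(a) Along an optimal path, $\lambda_t$ is a subgradient of $V$ at $r_t$.*

*(b) The price $p_t$ maximizes $\pi(r_t,p)+y_tp$. It differs from $r_t$ if $L<r_t<U$, and*

$$p_t=\operatorname{clip}\frac{b+\eta_{\sigma_t}r_t+y_t}{2A_{\sigma_t}}. \tag{4}$$

*(c) If two optimal paths have $\sigma_1=\sigma_1'$ and $r_1<r_1'$, then $p_1\le p_1'$, and hence $r_2<r_2'$.*

Let $\kappa=\gamma\beta/(1-\gamma\alpha)\in(0,1]$, and set

$$b_L=(2a+\eta_0-\kappa\eta_1)L,\qquad b_U=(2a+\eta_1-\kappa\eta_0)U .$$

Then $0<b_L<b_U$. These two market sizes separate constant pricing from recurring promotions.

**Proposition 1.** *If $b\le b_L$, every optimal path has $p_t\le r_t$ and $p_t\to L$. If $b\ge b_U$, every optimal path has $p_t\ge r_t$ and $p_t\to U$. If $b_L<b<b_U$, there is $c>0$ such that $|p_t-r_t|\ge c$ along all optimal paths. In that case the lengths of runs are uniformly bounded.*

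## 3. The Structure of Optimal Prices

The *rotation calendar* with frequency $\omega$ and phase $\theta$ is

$$\sigma^\theta_t=\lfloor\theta+\omega(t+1)\rfloor-\lfloor\theta+\omega t\rfloor. \tag{5}$$

For example, $\omega=1/2$ gives $0101\cdots$, and $\omega=3/5$ repeats the block $01011$.

**Theorem 1.** *Suppose Assumption 1 holds and $b_L<b<b_U$. There are $R\in(L,U)$, $\omega\in(0,1)$, $\zeta\in(0,1)$ and a function $\Psi$ of period one such that every optimal path has the following properties.*

*(a) Period $t$ is regular if $r_t<R$, and it is a promotion if $r_t>R$.*

*(b) After the first run, any $n$ consecutive periods contain between $n\omega-1$ and $n\omega+1$ promotions.*

*(c) For some $\theta$, we have $\sigma_t=\sigma_t^\theta$ for all large $t$, and $|p_t-\Psi(\theta+\omega t)|=O(\zeta^t)$.*

*(d) If $\omega=k/n$ in lowest terms, prices converge to a cycle of least period $n$. This cycle is the same for all optimal paths up to a time shift. If $\omega$ is irrational, prices converge to no cycle.*

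High-low pricing is the case $\omega=1/2$. When $\omega>1/2$, regular periods are eventually isolated, and by Lemma 1(c) each is followed by a run of nonincreasing promotional prices. The lengths of these runs take at most two consecutive values. Cyclic skimming is the case in which they take only one. When $\omega<1/2$ the picture is reversed: isolated promotions separate runs of nondecreasing regular prices.

The rest of this section presents the three ingredients of the proof.

### 3.1. A Two-Period Problem

By Lemma 1(a), any two consecutive optimal prices solve a two-period problem with a linear terminal value. For $(r,y)\in(L,U)\times\mathbb R$ and $i,j\in\{0,1\}$, define

$$f_{ij}(p_1,p_2)=\pi_i(r,p_1)+\gamma\pi_j(\alpha r+\beta p_1,p_2)+\gamma y(\alpha p_1+p_2). \tag{6}$$

Let $B_{ij}(r,y)$ be its maximum over $[L,U]^2$, and let $B=\max_{ij}B_{ij}$. We say that *type $ij$ is optimal* on the closed set $\Omega_{ij}=\{B_{ij}=B\}$.

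Because $2A_0>\eta_1$, each $f_{ij}$ is strictly concave. It is also supermodular in $(p_1,p_2,r,y)$. Its maximizer is therefore unique, continuous and nondecreasing in $(r,y)$. Moreover, $B_{ij}$ is continuously differentiable, with

$$\partial_rB_{ij}=\eta_ip_1+\gamma\alpha\eta_jp_2,\qquad \partial_yB_{ij}=\gamma(\alpha p_1+p_2). \tag{7}$$

The next lemma is the core of the paper.

**Lemma 2.** *The sets $\Omega_{00}$ and $\Omega_{11}$ are disjoint. At any point where two types are optimal, their derivatives are strictly ordered as follows:*

$$\partial_r:\quad 00<01<10<11,\qquad\qquad \partial_y:\quad 11<01<10<00 .$$

### 3.2. An Exchange Property

Lemma 2 concerns ties at a single point. It extends to paths with different initial states and different futures.

**Proposition 2.** *Let $b_L<b<b_U$. Suppose one optimal path begins with the labels $10$ at $r_1$, and another begins with $01$ at $r_1'$. Then $r_1\ge r_1'$. If $r_1=r_1'$, then $r_3>r_3'$.*

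The first conclusion produces the threshold. The second shows that, after the first run, every regular price leads to a higher reference price than every promotion does. The optimal policy thus preserves circular order, and this forces even spacing.

### 3.3. From Calendars to Prices

For sequences indexed by $\mathbb Z$, set $r_t=\beta\sum_{k\ge1}\alpha^{k-1}p_{t-k}$ and define $y_t$ by (3). A one-sided path fits this convention if we put $p_t=r_1$ for $t\le0$.

**Lemma 3.** *For each $\sigma\in\{0,1\}^{\mathbb Z}$, the system (4) has a unique solution $p^\sigma\in[L,U]^{\mathbb Z}$. There is $\zeta\in(\alpha,1)$ with the following property. If two price sequences in $[L,U]^{\mathbb Z}$ satisfy (4) for $|t|\le n$, and their calendars agree for those $t$, then $|p_t-p_t'|\le U\zeta^{\,n-|t|}$ for $|t|\le n$.*

The function in Theorem 1 is $\Psi(\theta)=p_0^{\sigma^\theta}$.

## 4. When Do Prices Cycle?

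Theorem 1 reduces the question to whether $\omega$ is rational. We first show that it need not be.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) The frequency $\omega$ is continuous in $(b,\eta^+)$ on the region $b_L<b<b_U$. It tends to $1$ as $b\downarrow b_L$, and to $0$ as $b\uparrow b_U$. Hence every frequency in $(0,1)$ occurs, and for uncountably many $b$ no optimal price path converges to a cycle.*

*(b) If $L<b/(2A_1)$ and $U>b/(2a-d)$, then no price bound binds on an optimal path. In this case, for fixed $\gamma<1$,*

$$\lim_{\alpha\uparrow1}\omega=\frac{\sqrt{a+\eta^+}}{\sqrt{a+\eta^+}+\sqrt{a+\eta^-}} .$$

*Irrational frequencies therefore also occur with slack price bounds.*

The phenomenon is not caused by negative demand. If $d<a$ and $U$ is close enough to $L$, demand is positive on $[L,U]^2$ for all $b\ge b_L$.

Aperiodic instances are nevertheless rare.

**Theorem 3.** *Consider the vectors $(a,b,\eta^-,\eta^+,\alpha,\gamma,L,U)$ with $\gamma<1$ that satisfy Assumption 1 and $b_L<b<b_U$. For Lebesgue-almost every such vector, $\omega$ is rational. All optimal price paths then converge geometrically to one cycle.*

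The reason is that an irrational frequency forces an exact tie between two infinite paths. There are uncountably many possible ties, but only polynomially many can be told apart at exponential precision.

## 5. Finite Horizons and Computation

The undiscounted $T$-period problem of Chen et al. (2017) inherits this structure when its data are stationary.

**Proposition 3.** *Let $\gamma=1$ and $b_L<b<b_U$. For every $n$ there is a constant $K_n$, independent of $T$ and $r_1$, with the following property. In any optimal solution of the $T$-period problem, all but $K_n$ blocks of $n$ consecutive periods contain between $n\omega-1$ and $n\omega+1$ promotions.*

In particular, for $\gamma=1$ the frequency does not depend on which solution of (2) was chosen.

A binary word is *balanced* if the numbers of ones in any two of its blocks of equal length differ by at most one. There are only $O(n^3)$ balanced words of length $n$ (Mignosi 1991). The search over calendars is therefore small.

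**Proposition 4.** *(a) Let $\gamma<1$, $\delta>0$ and $\bar\pi=\max|\pi|$. Choose $n$ so that $2\bar\pi\gamma^n\le(1-\gamma)\delta$. A price path with profit at least $V(r_1)-\delta$ can be found by solving $O(n^4)$ strictly concave box-constrained quadratic programs in $n$ variables.*

*(b) Let $\gamma=1$ and $b_L<b<b_U$. Consider the $O(n^2)$ price cycles $p^\sigma$ given by rotation calendars whose frequencies have denominator at most $2n+1$. The best of them has average profit $g-O(\zeta^n)$.*

In part (a), $n$ grows as $\log(1/\delta)/(1-\gamma)$. By comparison, the running time of the grid heuristic of Chen et al. (2017) is quadratic in $1/\delta$. Part (b) says that a cycle of length $O(\log(1/\delta))$ is within $\delta$ of optimal, even when the exact optimum never repeats.

## 6. Conclusion

For stationary demand and moderately gain-seeking consumers, a threshold and a single frequency describe the timing of optimal promotions. The observation that optimal prices cycle is correct for almost all such discounted instances, and it is false in general.

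Several questions remain open. We do not know whether Assumption 1 can be replaced by nonnegativity of demand. Theorem 3 does not cover the undiscounted case. Finally, our algorithms are approximate, and an exact polynomial algorithm for the stationary finite horizon problem would need finer control of the end effects in Proposition 3.

## Appendix

### Proof of Lemma 1

(a) Use the prices $p_t,p_{t+1},\dots$ from another initial state $\tilde r$. After $k$ periods the two states differ by $\alpha^k(\tilde r-r_t)$. Iterating (2) $n$ times and using $\pi\ge\pi_i$ gives

$$V(\tilde r)-V(r_t)\ge(\tilde r-r_t)\sum_{k<n}(\gamma\alpha)^k\eta_{\sigma_{t+k}}p_{t+k}-O(\alpha^n).$$

Now let $n\to\infty$.

(b) By (a), $p_t$ maximizes $\pi(r_t,p)+y_tp$. It therefore maximizes the minorant $\pi_{\sigma_t}(r_t,p)+y_tp$, which gives (4). If $p_t=r_t$ were interior, both minorants would be stationary there. This is impossible, since their derivatives differ by $dr_t>0$.

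(c) The function $\pi_i(r,(q-\alpha r)/\beta)$ has cross derivative $(2\alpha a+(1+\alpha)\eta_i)/\beta^2>0$. If $r_2>r_2'$, exchanging these two states would use prices between $p_1'$ and $p_1$, and would strictly raise the sum of the two objectives in (2). Hence $r_2\le r_2'$.

If $r_2<r_2'$, then $y_1\le y_1'$ by convexity. If $r_2=r_2'$, we may give both paths the same continuation, so that $y_1=y_1'$. In both cases (4) yields $p_1\le p_1'$. ∎

### Proof of Proposition 1

Suppose the constant path at $r$ is optimal. By Lemma 1(b), $r\in\{L,U\}$. If $r=L$, label every period $1$, so that $y_t=\kappa\eta_1L$. The right derivative of $\pi(L,p)+y_tp$ at $p=L$ is then $b-b_L$, so $b\le b_L$. If $r=U$, labelling every period $0$ gives $b\ge b_U$ in the same way.

Optimal pairs $(r,p)$ form a compact set. For $b_L<b<b_U$ this set avoids the diagonal, which proves the last two claims.

Next, (4) gives

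$$(2a+\eta_0)p_t\le b+y_t\ \text{ if }p_t>r_t,\qquad (2a+\eta_1)p_t\ge b+y_t\ \text{ if }p_t<r_t. \tag{8}$$

Suppose $p_1>r_1$, and let $\overline p=\sup_tp_t$. A price with $p_t\le r_t$ is at most some earlier price, so $\overline p$ is also the supremum over the periods with $p_t>r_t$. Since $y_t\le\kappa\eta_1\overline p$, we obtain the first bound below. The second, for $\underline p=\inf_tp_t$, is symmetric and uses $y_t\ge\kappa\eta_0\underline p$:

$$\overline p\le\frac{b}{2a+\eta_0-\kappa\eta_1}\ \text{ if }p_1>r_1,\qquad \underline p\ge\frac{b}{2a+\eta_1-\kappa\eta_0}\ \text{ if }p_1<r_1. \tag{9}$$

If $b\le b_L$, the first bound rules out every price above the reference price. Then $r_t$ decreases to a limit whose constant path is optimal, and this limit must be $L$. The case $b\ge b_U$ is symmetric. ∎

### Proof of Lemma 2

On $\Omega_{ij}$, the maximizer of $f_{ij}$ also solves the two-period problem with profit $\pi$. As in Lemma 1(b), each of its prices lies strictly below its reference price if its label is $1$, and strictly above if its label is $0$. With $q=\alpha r+\beta p_1$, the first-order conditions are

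$$p_1=\operatorname{clip}\frac{b+\eta_ir+Y}{2A_i},\quad Y=\gamma\alpha y+\gamma\beta\eta_jp_2,\qquad p_2=\operatorname{clip}\frac{b+\eta_jq+y}{2A_j}. \tag{10}$$

**Step 1: two one-period facts.** Let $\ell<r<h$ be first-period prices satisfying (10), with values $Y$ and $Y'$ respectively. Put $x=h-\ell$ and $m=\eta_1\ell-\eta_0h$. The multipliers

$$\mu=2A_1\ell-b-\eta_1r-Y,\qquad \nu=b+\eta_0r+Y'-2A_0h$$

are nonnegative, and

$$\mu+\nu=2m-2ax-dr+Y'-Y. \tag{11}$$

Since $dr>d\ell=m+\eta_0x$, it follows that

$$m+Y'-Y>(2a+\eta_0)x. \tag{12}$$

For the second fact, suppose $h>q$ maximizes $\pi(q,p)+yp$, and $\ell<q'$ maximizes $\pi(q',p)+yp$. Again put $m=\eta_1\ell-\eta_0h$. We claim that

$$q\le q',\qquad\text{and } m>0\text{ if }q=q'. \tag{13}$$

Assume $q'\le q$. The first-order conditions give

$$2a(h-\ell)-2m=2A_0h-2A_1\ell\le\eta_0q-\eta_1q'\le-m,$$

so $m>0$. Comparing $h$ with $\ell$ at both states and adding gives $(q-q')m\le0$. Hence $q=q'$, which proves (13).

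Type $00$ has its second state above $r$, and type $11$ has its second state below $r$. So (13) shows that $\Omega_{00}\cap\Omega_{11}=\emptyset$.

**Step 2: a tie between $1j$ and $0j$.** Let the maximizers be $(\ell,p)$ and $(h,p')$. By (10), $0\le p'-p\le x$. Thus $m'=\eta_j(p'-p)$ lies in $[0,\eta_1x]$, and $Y'-Y=\gamma\beta m'$. By (7) and (12),

$$\partial_r(B_{1j}-B_{0j})=m-\gamma\alpha m'>(2a+\eta_0)x-\gamma m'>0.$$

Also $\partial_y(B_{0j}-B_{1j})=\gamma(\alpha x+p'-p)>0$.

**Step 3: a tie between $i0$ and $i1$.** Let the maximizers be $(p,h)$ and $(p',\ell)$, with second states $q$ and $q'$. Put $\delta=p'-p$, $w=h-\ell$ and $m=\eta_1\ell-\eta_0h$. We must show that $\eta_i\delta+\gamma\alpha m>0$ and $w>\alpha\delta$.

By (13), $\delta\ge0$, and both claims hold if $\delta=0$. Let $\delta>0$. Then (10) gives

$$2A_i\delta\le\gamma\beta m, \tag{14}$$

which proves the first claim. For the second we distinguish three cases.

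*Case A: $h<U$ and $\ell>L$.* By (10),

$$2A_1w=d(2h-q)-\eta_1\beta\delta>dh-\eta_1\beta\delta=m+\eta_1w-\eta_1\beta\delta .$$

Using (14), $1/\beta\ge1+\alpha$ and $2A_0>\eta_1$, we get

$$(2a+\eta_1)w>\delta\,[2A_0(1+\alpha)-\eta_1\beta]\ge\alpha\delta(2a+\eta_1).$$

*Case B: $i=1$, and Case A fails.* Here $p<p'<r$. If $\ell\le p$, then $w>q-p=\alpha(r-p)>\alpha\delta$.

Otherwise $\ell>L$, so $h=U$ and $w>0$. The point $(p',\ell)$ is an interior maximizer of $f_{11}$, so the tie reads

$$A_1\delta^2+\gamma A_1w^2+\gamma\beta\eta_1\delta w=f_{11}(p',\ell)-f_{11}(p,h)=\gamma dh(h-q).$$

Now $h-q>r-q>\beta\delta$ and $dh=m+\eta_1w$. By (14), the right side exceeds $2A_1\delta^2+\gamma\beta\eta_1\delta w$. Hence $w>\delta$.

*Case C: $i=0$, and Case A fails.* Here $r<p<p'$. If $h\ge p'$, then $w>p'-q'=\alpha(p'-r)>\alpha\delta$.

Otherwise $h<U$, so $\ell=L$ and $w>0$. The point $(p,h)$ is an interior maximizer of $f_{00}$, so

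$$A_0\delta^2+\gamma A_0w^2+\gamma\beta\eta_0\delta w=\gamma d\ell(q'-\ell).$$

Since $q'-\ell>q'-r>\beta\delta$ and $d\ell=m+\eta_0w$, inequality (14) again gives $w>\delta$.

**Step 4: a tie between $10$ and $01$.** Let the maximizers be $(\ell,h')$ and $(h,\ell')$, with second states $q<r<q'$. Scale all prices, together with $b$ and $y$, so that $h-\ell=1$. Then $q'-q=\beta$. Put

$$u=h-h',\qquad v=\ell'-\ell,\qquad E=\eta_0u+\eta_1v,$$
$$m=\eta_1\ell-\eta_0h,\qquad m'=\eta_1\ell'-\eta_0h'=m+E .$$

We have $u<1$ and $v<1$, because $h'>q>\ell$ and $\ell'<q'<h$. By (7), we must prove that

$$u+v<\beta\qquad\text{and}\qquad J:=m-\gamma\alpha m'>0 .$$

Since $Y'-Y=\gamma\beta m'$, inequality (12) gives

$$(1+\gamma\beta)J+\gamma E=(1-\gamma\alpha)(m+\gamma\beta m')>\beta(2a+\eta_0). \tag{15}$$

It suffices to show that $\max\{u,0\}+\max\{v,0\}<\beta$. Indeed, this gives $E<\beta\eta_1<\beta(2a+\eta_0)$, and then $J>0$ by (15).

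*Two consequences of the tie.* We claim that

$$u>0\ \Longrightarrow\ (1-u)^2\ge\alpha-\gamma\alpha\,(\beta\eta_1v-A_1v^2)/A_0, \tag{16}$$
$$v>0\ \Longrightarrow\ (1-v)^2\ge\alpha-\gamma\alpha\,(\beta\eta_0u-A_0u^2)/A_1. \tag{17}$$

Let $H=\pi_0(q,h')+yh'$ and $H'=\pi_1(q',\ell')+y\ell'$. If $u>0$, then $h'$ is interior. Expanding the quadratic $\pi_0$ around $h$ and around $h'$ gives

$$G:=\pi_0(r,h)-\pi_1(r,\ell)+Y'=A_0+\nu-d\ell(r-\ell),$$
$$S:=H-\pi_1(q,\ell)-y\ell=A_0(1-u)^2-\alpha d\ell(r-\ell).$$

Hence $A_0[(1-u)^2-\alpha]\ge S-\alpha G$. Also $S\ge0$, since $h'$ is optimal at $q$.

The tie says that $G=\gamma(H-H'+\beta\eta_1\ell')$. Since $\ell'$ maximizes $\pi_1(q',p)+yp$,

$$H'\ge\pi_1(q',\ell)+y\ell+A_1v^2=H-S+\beta\eta_1\ell+A_1v^2 .$$

Therefore $G\le\gamma(S+\beta\eta_1v-A_1v^2)$, and (16) follows.

For (17), the same argument applies with

$$G:=\pi_1(r,\ell)-\pi_0(r,h)-Y=A_1+\mu-dh(h-r),$$
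$$S:=H'-\pi_0(q',h)-yh=A_1(1-v)^2-\alpha dh(h-r)\ge0 .$$

In this case the tie gives $G=\gamma(H'-H-\beta\eta_0h')\le\gamma(S+\beta\eta_0u-A_0u^2)$.

If one of $u,v$ is nonpositive, (16) and (17) show that the other is at most $1-\sqrt\alpha<\beta$, and we are done.

*The case $u,v>0$.* Both second-period prices are now interior. By (10),

$$2A_1v=\eta_1\beta(h-r)+y-Y-\mu,\qquad 2A_0u=\eta_0\beta(r-\ell)+Y'-y-\nu .$$

Add these equations, and eliminate $dr$ by (11). This gives

$$2A_1v+2A_0u=\beta(A_0+A_1)-\alpha(\mu+\nu)-\beta J .$$

Suppose, for a contradiction, that $e=u+v-\beta\ge0$. The last identity and (15) yield, respectively,

$$2A_0e+\beta J\le d(\beta-2v),\qquad (1+\gamma\beta)J>2a\beta-dv-\eta_0e .$$

Combine them, drop the nonnegative multiple of $e$, and use Assumption 1 in the form $2a\ge(1+\beta)d$. We obtain

$$(1+\gamma\beta)(\beta-2v)>\beta\,[(1+\beta)\beta-v].$$

The right side exceeds $\beta(\beta-2v)$, so $v<\beta/2$. We may then replace $\gamma$ by $1$, which gives

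$$v<v^*:=\frac{\alpha\beta(1+\beta)}{2+\beta}.$$

Since $\eta_1<A_0+a$ and $a\le A_0$,

$$\beta\eta_1v-A_1v^2\le A_0v(\beta-v)+av(\beta-2v)\le A_0v(2\beta-3v).$$

Also $0<1-u\le\alpha+v$. So (16) implies $(\alpha+v)^2\ge\alpha-\alpha v(2\beta-3v)$, that is,

$$Q(v):=-\alpha\beta+2\alpha(1+\beta)v+(1-3\alpha)v^2\ge0 .$$

On $[0,1/2]$, which contains $v^*$, we have $Q'(v)\ge2\alpha(1+\beta)-4\alpha v>0$. However,

$$Q(v^*)=-\frac{\alpha\beta^3(2+\beta+3\beta^2+3\beta^3)}{(2+\beta)^2}<0 .$$

This contradiction proves $u+v<\beta$. ∎

### Proof of Proposition 2

By Lemma 2, the only optimal type immediately to the right of a point is the highest type optimal at that point, in the order $00<01<10<11$. Immediately to the left it is the lowest. So along a horizontal line, optimal types appear in this order. Likewise, along a vertical line they appear in the order $11<01<10<00$.

Write $r=r_1$, $r'=r_1'$, $y=y_2$ and $y'=y_2'$. We need only consider $r\le r'$, in which case both states are interior. By Lemma 1(a), $z=(r,y)\in\Omega_{10}$ and $z'=(r',y')\in\Omega_{01}$, and the first two prices of each path are the corresponding maximizers.

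*Case 1: $r=r'$.* The vertical order gives $y\ge y'$. It also shows that $\Omega_{01}\cup\Omega_{10}$ covers the segment from $z'$ to $z$. So the segment contains a point $\hat z$ of both sets, and

$$\partial_yB_{10}(z)\ge\partial_yB_{10}(\hat z)>\partial_yB_{01}(\hat z)\ge\partial_yB_{01}(z').$$

By (7), the third state equals $\alpha^2r+(\beta/\gamma)\,\partial_yB_{ij}$. Hence $r_3>r_3'$.

*Case 2: $r<r'$ and $y\le y'$.* Consider all pairs of distinct points $z_1\le z_2$ in the rectangle $[z,z']$ with $z_1\in\Omega_{10}$ and $z_2\in\Omega_{01}$. Near any point of $\Omega_{10}\cap\Omega_{01}$, the function $B_{10}-B_{01}$ is strictly increasing in both variables. By compactness, the distance between $z_1$ and $z_2$ is therefore bounded away from zero, and a closest pair exists.

By the two orders, the rectangle $[z_1,z_2]$ is nondegenerate. Its upper left corner has type $00$, and its lower right corner has type $11$. By minimality, it contains no point of $\Omega_{10}\cup\Omega_{01}$ other than $z_1$ and $z_2$. Removing these two corners leaves a connected set, which is covered by the disjoint closed sets $\Omega_{00}$ and $\Omega_{11}$ and meets both. This is impossible.

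*Case 3: $r<r'$ and $y>y'$.* Let $r<r_0<r'$ and $y'\le y_0\le y$. If type $11$ were optimal at $(r_0,y_0)$, then moving right and then down would make it the only optimal type at $z'$. If type $00$ were optimal there, moving left and then up would make it the only optimal type at $z$. So only $01$ and $10$ occur, in this order as $y_0$ increases.

Each $\partial_rB_{ij}$ is nondecreasing in $y_0$, and $\partial_rB_{10}>\partial_rB_{01}$ at a tie. Thus the right derivative of $B$ in $r$ is nondecreasing in $y_0$. Integrating over $r_0$ gives

$$B(r',y)-B(r,y)\ge B(r',y')-B(r,y'). \tag{18}$$

On the other hand, Lemma 1(a) shows that $V(\tilde r)-B(\tilde r,y)-\gamma\alpha^2y\tilde r/\beta$ is minimized at $\tilde r=r$. The same expression with $y'$ is minimized at $r'$. Adding the two resulting inequalities, the left side of (18) minus the right side is at most

$$-\gamma\alpha^2(y-y')(r'-r)/\beta<0 .$$

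This contradicts (18). ∎

### Proof of Lemma 3

The right side of (4) is Lipschitz in $p_{t-k}$ and $p_{t+k}$, for $k\ge1$, with constants

$$c_{t,-k}=\frac{\eta_{\sigma_t}\beta\alpha^{k-1}}{2A_{\sigma_t}},\qquad c_{t,k}=\frac{\eta_1\gamma\beta(\gamma\alpha)^{k-1}}{2A_{\sigma_t}} .$$

Their sum is at most $\max_i(\eta_i+\eta_1)/(2A_i)<1$. So (4) defines a contraction in the supremum norm, and it has a unique solution.

Choose $\zeta\in(\alpha,1)$ so close to $1$ that $\sum_{k\ne0}c_{t,k}\zeta^{-|k|}\le\vartheta<1$ for all $t$ and $\sigma$. Put $e_t=|p_t-p_t'|$ for $|t|\le n$, and $e_t=U$ otherwise. Then $|\eta_{\sigma_t}p_t-\eta_{\sigma'_t}p'_t|\le\eta_1e_t$ for all $t$. Hence $e_t\le\sum_kc_{t,k}e_{t+k}$ for $|t|\le n$.

It follows that $M=\max_{|t|\le n}e_t\zeta^{|t|-n}$ satisfies $M\le\vartheta\max\{M,U\}$. Therefore $M\le U$. ∎

### Proof of Theorem 1

(a) Suppose a promotion is optimal at $r$ and a regular price is optimal at $r'>r$. Follow both paths to the ends of their first runs, which are finite by Proposition 1. We obtain the labels $10$ at a state at most $r$, and the labels $01$ at a state at least $r'$. This contradicts Proposition 2.

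The set of states where a regular price is optimal and the set where a promotion is optimal are closed, nonempty, and cover $[L,U]$. They therefore meet at exactly one point $R$, which is interior.

(b) Let $q_-<R$ be the lowest state reached from $R$ by an optimal promotion. Let $q_+>R$ be the highest state reached from $R$ by an optimal regular price. By (a) and Lemma 1(c), the interval $C=[q_-,q_+]$ is invariant, and every optimal path lies in $C$ after its first run.

By Lemma 1(c), an optimal regular price in $C$ leads to a state no lower than the lowest optimal successor of $q_-$. An optimal promotion in $C$ leads to a state no higher than the highest optimal successor of $q_+$. These two successors are the third states of optimal paths that start at $R$ with $10$ and $01$, respectively. Proposition 2 thus shows that, within $C$, every regular price leads to a strictly higher state than every promotion.

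Let $X$ be the set of finite blocks of calendars of optimal paths in $C$. Suppose $X$ contains both $0w0$ and $1w1$ for some word $w$. After the first label, the path with $0w0$ has the strictly higher state. By Lemma 1(c), this remains true after the common labels $w$. That path then charges a regular price while the lower path promotes, which contradicts (a).

We now use Lothaire (2002, Proposition 2.1.3). It states that if a set of binary words is closed under taking blocks, and contains two words of equal length whose numbers of ones differ by at least two, then it contains $0w0$ and $1w1$ for some $w$. So the largest and smallest numbers of ones in words of length $n$ in $X$, denoted $M_n$ and $m_n$, differ by at most one.

The sequence $M_n$ is subadditive and $m_n$ is superadditive. Hence $\omega=\inf_nM_n/n=\sup_nm_n/n$ satisfies $m_n\le n\omega\le M_n$, which proves (b). Since runs are bounded, $0<\omega<1$.

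(c) Let $N_t=\sum_{s<t}\sigma_s$ and $D_t=N_t-\omega t$. By (b), the oscillation of $D_t$ after the first run is at most one.

If $\omega$ is irrational, let $\theta$ be the supremum of these values of $D_t$. Then $N_t=\lfloor\theta+\omega t\rfloor$ unless $D_t=\theta-1$, and this happens at most once.

If $\omega=k/n$ in lowest terms, the integers $D_{t+n}-D_t$ are all nonnegative or all nonpositive, because $M_n-m_n\le1$. So $D_t$ is eventually $n$-periodic. Its $n$ periodic values are distinct modulo one. With $\theta$ equal to their maximum, we again have $N_t=\lfloor\theta+\omega t\rfloor$ for large $t$.

In both cases $\sigma_t=\sigma_t^\theta$ eventually. Lemma 3, applied to a window centered at $t$, gives the estimate on prices.

(d) If $\omega=k/n$, all rotation calendars of that frequency are shifts of one calendar with least period $n$. By (c), prices converge to the corresponding cycle.

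Conversely, if prices converge to a cycle of period $n'$, then so do reference prices. Since $|p_t-r_t|\ge c$, the calendar is eventually $n'$-periodic. Thus $\omega$ is rational and $n$ divides $n'$. ∎

### Proof of Theorem 2

(a) Take a convergent sequence of values of $(b,\eta^+)$ with limit inside the region, and optimal paths from a fixed state. The functions $V-V(L)$ are convex and uniformly Lipschitz. Along a subsequence they converge to a solution of (2) for the limiting parameters, and the paths converge pointwise to an optimal path. For $\gamma=1$, the frequency does not depend on which solution arises, by Proposition 3, whose proof does not use the present theorem.

The limiting path has $|p_t-r_t|\ge c$, so the calendars converge pointwise too. For each $n$, they eventually share a block of length $n$ that follows the first run. By Theorem 1(b), the frequencies then differ by at most $2/n$. This proves continuity.

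Suppose an optimal path has regular periods at times $1$ and $1+k$. Then

$$y_1\le\kappa\eta_1\overline p-\gamma\beta(\gamma\alpha)^{k-1}dL .$$

By (8),

$$\gamma\beta(\gamma\alpha)^{k-1}dL\le b+\kappa\eta_1\overline p-(2a+\eta_0)L .$$

By (9), the right side tends to zero as $b\downarrow b_L$. So the gaps between regular periods tend to infinity, and $\omega\to1$.

Similarly, two promotions $k$ periods apart require

$$\gamma\beta(\gamma\alpha)^{k-1}dL\le(2a+\eta_1)U-b-\kappa\eta_0\underline p .$$

The right side tends to zero as $b\uparrow b_U$, so $\omega\to0$. The intermediate value theorem gives the remaining claims.

(b) The hypotheses imply $b_L<b<b_U$. By (9), regular prices are below $U$ and promotional prices are above $L$.

As $\alpha\uparrow1$ with $\gamma<1$ fixed, we have $\kappa\to0$, so $y_t\to0$ uniformly. The length of $C$ is at most $\beta(U-L)$, which also tends to zero. Along a subsequence with $R\to\rho$, the promotional and regular prices in $C$ converge uniformly to

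$$\ell=\frac{b+\eta_1\rho}{2A_1}\le\rho,\qquad h=\frac{b+\eta_0\rho}{2A_0}\ge\rho .$$

Both maximize $\pi(\rho,\cdot)$, so $A_1(\rho-\ell)^2=A_0(h-\rho)^2$. The two sides are nonzero, since $\ell=h=\rho$ would force $d\rho=0$.

By (1), the time average of $p_t-r_t$ is zero. Hence $\omega(\rho-\ell)-(1-\omega)(h-\rho)\to0$, which gives the formula.

The limit is strictly increasing in $\eta^+$. For $\alpha$ near $1$, the continuous function $\omega$ is therefore nonconstant in $\eta^+$ on an interval where the bounds are slack. So it takes irrational values there. ∎

### Proof of Theorem 3

In Steps 1 and 2 we fix a parameter vector for which $\omega$ is irrational.

**Step 1: two nearby optimal paths.** Every $\sigma^\theta$ is a pointwise limit of shifts of an optimal calendar. By Lemma 3, every $p^{\sigma^\theta}$ is then a two-sided optimal path.

We claim that $\Psi$ is nondecreasing on each of the arcs $[0,1-\omega)$ and $[1-\omega,1)$. Take $\theta<\theta'$ in the same arc. By (5), the two calendars agree at time $0$, and at their first later disagreement $j$ we have $\sigma_j^\theta=0$ and $\sigma_j^{\theta'}=1$. Hence $r_j\le R\le r_j'$. Lemma 1(c) then forces $r_t\le r_t'$ for $0\le t\le j$. If $r_0<r_0'$, the same lemma gives $p_0\le p_0'$. If $r_0=r_0'$, this follows from $r_1\le r_1'$.

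Define a letter $\chi(\theta)$ to be $\mathsf L$ if $\Psi(\theta)=L$, to be $\mathsf U$ if $\Psi(\theta)=U$, and to be $\sigma_0^\theta$ otherwise. By the claim, $\chi$ is a step function on the circle. Its jumps lie among $0$, $1-\omega$ and two further points $c_0,c_1$.

Each word $\tau\in\{\mathsf L,\mathsf U,0,1\}^{\mathbb Z}$ defines a linear system. The letter $\mathsf L$ imposes $p_t=L$ and carries the label $1$. The letter $\mathsf U$ imposes $p_t=U$ and carries the label $0$. The *free* letters $0$ and $1$ impose (4) without the projection.

Let $p$ and $p'$ be the limits of $p^{\sigma^\theta}$ as $\theta\downarrow0$ and as $\theta\uparrow0$. Both are optimal. They solve the linear systems of the words

$$\tau_t=\chi(\omega t+0),\qquad \tau_t'=\chi(\omega t-0),$$

given by one-sided limits of $\chi$. These words differ at $t=0$, and at no more than four times in all. Let $t_0$ and $t_1$ be the first and last of these times.

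**Step 2: the tie equation.** Write $\Delta$ for the difference between the two paths, $\pi_t=\pi_{\sigma_t}(r_t,p_t)$, and $\bar\lambda_t=(\lambda_t+\lambda_t')/2$. Define

$$\Gamma_t=\gamma^t\,[V(r_t)-V(r_t')-\bar\lambda_t\Delta r_t].$$

If $\tau_t=\tau_t'$, the trapezoid rule is exact for the common quadratic $\pi_{\sigma_t}$. On both paths its $r$-derivative is $\lambda_t-\gamma\alpha\lambda_{t+1}$. Either $\Delta p_t=0$, or its $p$-derivative is $-\gamma\beta\lambda_{t+1}$ on both paths. Therefore

$$\Delta\pi_t=\bar\lambda_t\Delta r_t-\gamma\bar\lambda_{t+1}\Delta r_{t+1}.$$

By (2), this says that $\Gamma_t=\Gamma_{t+1}$. Since $\Gamma_t\to0$ as $t\to\infty$, we get $\Gamma_{t_1+1}=0$.

For the other direction, put $e_t=|\Delta p_t|$ for $t<t_0$, and $e_t=U$ otherwise. Put $w_t=U\gamma^{t_0-t}$. With the constants from the proof of Lemma 3, for $t<t_0$ we have $e_t\le\sum_kc_{t,k}e_{t+k}$ and

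$$\sum_kc_{t,k}w_{t+k}=\frac{\kappa\eta_{\sigma_t}+\eta_1}{2A_{\sigma_t}}\,w_t\le w_t .$$

The sequence $\max\{e_t-w_t,0\}$ is bounded and vanishes for $t\ge t_0$. By the contraction property it vanishes everywhere. So as $t\to-\infty$, we have $\Delta r_t=O(\gamma^{-t})$ and $\Delta\lambda_t\to0$.

Convexity of $V$ gives $|\Gamma_t|\le\gamma^t|\Delta r_t||\Delta\lambda_t|$, which tends to zero. Hence $\Gamma_{t_0}=0$. Expanding $\gamma^{-t_0}(\Gamma_{t_0}-\Gamma_{t_1+1})$ by (2), we obtain

$$\Theta_{\tau,\tau'}:=\sum_{t=t_0}^{t_1}\gamma^{t-t_0}\Delta\pi_t-\bar\lambda_{t_0}\Delta r_{t_0}+\gamma^{t_1+1-t_0}\bar\lambda_{t_1+1}\Delta r_{t_1+1}=0. \tag{19}$$

**Step 3: the equation is analytic and nontrivial.** Now keep $\tau$ and $\tau'$ fixed, and let the parameters vary over the convex set

$$\mathcal D=\{a>0,\ \ 0\le\eta_0\le\eta_1<2a+\eta_0,\ \ 0\le\alpha,\gamma<1,\ \ b,L,U\in\mathbb R\}.$$

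Define $\Theta_{\tau,\tau'}$ by the expression in (19), using the bounded solutions of the two linear systems.

Each point of $\mathcal D$ has a complex neighborhood on which the weighted sums in the proof of Lemma 3, taken in absolute value, stay below one, uniformly in the word. On this neighborhood the Neumann series shows that $\Theta_{\tau,\tau'}$ is holomorphic. For fixed $t_0$ and $t_1$, it is bounded uniformly in the words. As in Lemma 3, changing the words outside $[-n,n]$ changes it by $O(\zeta^n)$, for some $\zeta<1$. By Cauchy's estimates, both statements also hold for each derivative, on a smaller neighborhood.

We claim that $\Theta_{\tau,\tau'}$ is not identically zero on $\mathcal D$. Set $\alpha=\gamma=\eta_0=0$. Each price then depends only on the past, so $r_{t_0}=r'_{t_0}=:r$ and $\Theta_{\tau,\tau'}=\Delta\pi_{t_0}$.

If $\tau_{t_0}$ and $\tau'_{t_0}$ are not both free, set also $\eta_1=0$. Then $\Delta\pi_{t_0}$ is the difference of two distinct functions among $L(b-aL)$, $U(b-aU)$ and $b^2/(4a)$.

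If both are free, then

$$\pm\Delta\pi_{t_0}=\frac{\eta_1\,(2abr+a\eta_1r^2-b^2)}{4a(a+\eta_1)},\qquad r=p_{t_0-1}.$$

For this to vanish identically, we need $r=b/(2a)$ and $\partial r/\partial\eta_1=-b/(8a^2)$ at $\eta_1=0$. These conditions force $\tau_{t_0-1}=1$. In that case $r=(b+\eta_1p_{t_0-2})/(2a+2\eta_1)$, and the derivative condition becomes $p_{t_0-2}=3b/(4a)$. But at $\eta_1=0$ this price is one of $L$, $U$ and $b/(2a)$. This proves the claim.

**Step 4: counting.** The restriction of a pair $(\tau,\tau')$ from Step 1 to $[-n,n]$ is determined by the signs of $O(n^2)$ affine functions of $(\omega,c_0,c_1)$. So there are $O(n^6)$ such restrictions.

Let $\xi$ be a parameter vector with irrational $\omega$. By Steps 2 and 3, some partial derivative $\phi$ of $\Theta_{\tau,\tau'}$, possibly of order zero, satisfies $\phi(\xi)=0$ and $|\partial_j\phi(\xi)|\ge1/k$ for some coordinate $j$ and integer $k$.

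Fix $t_0$, $t_1$, the multi-index of this derivative, $j$, $k$, and a small box from a countable cover of the parameter set. There are countably many such choices. It suffices to show that the vectors $\xi$ belonging to one choice form a null set.

Choose one representative pair for each restriction to $[-n,n]$. For large $n$, every such $\xi$ lies in one of $O(n^6)$ sets of the form

$$\{|\tilde\phi|\le K\zeta^n,\ \ |\partial_j\tilde\phi|\ge1/(2k)\},$$

where $\tilde\phi$ is the corresponding derivative for a representative and $K$ is a constant.

The functions $\partial_j^2\tilde\phi$ are uniformly bounded. So each line in direction $j$ can be cut, within the box, into a bounded number of intervals on which $\partial_j\tilde\phi$ varies by at most $1/(4k)$. On any such interval that meets the set, $\tilde\phi$ is monotone with slope at least $1/(4k)$ in absolute value. By Fubini's theorem, each of the sets has measure $O(\zeta^n)$. Since $n^6\zeta^n\to0$, the theorem follows. ∎

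### Proof of Proposition 3

For any feasible path, define the slack

$$s_t=V(r_t)+g-\pi(r_t,p_t)-V(r_{t+1})\ge0 .$$

The $T$-period profit equals $Tg+V(r_1)-V(r_{T+1})-\sum_ts_t$. Comparing with a path of zero slack shows that an optimal $T$-period solution has $\sum_ts_t\le\max V-\min V$.

Suppose the number of violating blocks is unbounded. Then for every $N$, some optimal solution has a violating block that is at least $N$ periods from both ends, and whose total slack within $N$ periods is at most $1/N$.

Shift these blocks to the origin and pass to a limit. We obtain a two-sided optimal path. It has $|p_t-r_t|\ge c$, so it contains a violating block. Its runs are bounded, so this contradicts Theorem 1(b). ∎

### Proof of Proposition 4

(a) By Proposition 1 and the proof of Theorem 1(b), the first $n$ labels of an optimal calendar consist of a constant run followed by a balanced word. There are $O(n^4)$ such words. Since prefixes of balanced words are balanced, they can be listed letter by letter.

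For each word, maximize $\sum_{t\le n}\gamma^{t-1}\pi_{\sigma_t}(r_t,p_t)$ over $[L,U]^n$. After division by $\gamma^{t-1}$, row $t$ of the Hessian has diagonal entry $-2A_{\sigma_t}$. Its other entries sum in absolute value to at most $\eta_{\sigma_t}+\kappa\eta_1<2A_{\sigma_t}$. So the program is strictly concave.

The best of the optimal values is at least $V(r_1)-\bar\pi\gamma^n/(1-\gamma)$. Since $\pi\ge\pi_i$, the corresponding prices earn at least this value in the first $n$ periods. Any continuation loses at most another $\bar\pi\gamma^n/(1-\gamma)$.

(b) For $\omega'\in[0,1]$, let $\Phi(\omega')$ be the average over $\theta\in[0,1)$ of $\pi_{\sigma_0}(r_0,p_0)$, evaluated on $p^\sigma$ for the rotation calendar with frequency $\omega'$ and phase $\theta$. For rational $\omega'$, this is at most the true average profit of the cycle. By Theorem 1(c) and equidistribution of the phases, $\Phi(\omega)=g$.

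By Lemma 3, $\Phi$ is uniformly within $O(\zeta^n)$ of the average $\Phi_n$ of a fixed function of $(\sigma_{-n},\dots,\sigma_n)$. This block is constant on the arcs cut out by the points $-j\omega'$, for $-n\le j\le n+1$.

The circular order of these points does not change while $\omega'$ stays between two consecutive fractions with denominator at most $2n+1$. So the continuous function $\Phi_n$ is affine on each such interval. One of the two fractions surrounding $\omega$ therefore has $\Phi\ge g-O(\zeta^n)$. ∎
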